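\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\let\leq\leqslant
\let\geq\geqslant

\title{A short proof of local finite-time attitude synchronization under the signum protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ rigid bodies is considered, in which each angular velocity is the sum of the component-wise signs of the axis-angle differences to the neighbors. Wei, Zhang, Adaldo, Hu and Johansson showed that the attitudes synchronize in finite time if the graph is undirected and connected and the squared initial rotation angles sum to less than $\pi^2$. This theorem is proved here, for every Filippov solution, by evaluating one elementary inequality at three points. No generalized gradient, set-valued Lie derivative or nonsmooth stability theorem is used. Under the same hypotheses, the proof gives a settling-time bound that depends only on $n$ and on that sum. An example shows that its growth like $\sqrt n$ is optimal.
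\end{abstract}

\section{Introduction}

Attitude synchronization is the task of steering several rigid bodies to one orientation using information from neighbors only. Axis-angle coordinates turn it into a consensus problem in $\R^3$ with a state-dependent input matrix \cite{Thunberg}. For single integrators, feedback of the signs of the state differences gives consensus in finite time \cite{Chen}, and the Euclidean distance to consensus serves as a Lyapunov function. For rigid bodies the input matrix is not symmetric, and that distance can increase.

Wei et al.\ \cite[Theorem~7]{Wei} proved that the signum protocol nevertheless synchronizes attitudes in finite time on any connected undirected graph, provided that the squared initial rotation angles sum to less than $\pi^2$. They first obtain an invariant ball, using the calculus of Filippov maps \cite{Paden}. They then compute the generalized gradient and the set-valued Lie derivative of the $\ell_1$ disagreement, apply the chain rule of \cite{Bacciotti}, estimate the inputs of the agents that maximize one coordinate, and conclude by the finite-time criterion of \cite{Cortes}. The protocol is treated again in \cite[Section~IV-B]{WeiTAC}, within the same nonsmooth framework. Recently, Wang and Ren \cite{WangRen} analyzed a different signum law, based on relative rotations over trees, by splitting the network into clusters of coinciding agents.

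In this paper we prove the theorem of \cite{Wei} under its original hypotheses, directly from the definition of a Filippov solution. The protocol enters only through one inequality, obtained by summing $|b|\geq\sign(a)\,b$ over the edges. This inequality contains a free point. Choosing the origin keeps the state away from the singularity of the coordinates. Choosing an earlier state of the trajectory shows that the disagreement decreases. Choosing a consensus state bounds the rate of decrease from below. These three substitutions replace all the tools listed above, and no extremal agents or clusters have to be identified. They also give an explicit settling time and show that the bodies are at rest afterwards.

The ingredients have precedents. The two functions that we follow along a trajectory, and the two properties of the kinematics that we use, are those of \cite{Wei}. The $\ell_1$ norm is a classical Lyapunov function for relay systems \cite{Utkin}. Our inequality is the subgradient inequality of convex analysis, and the second substitution is the usual proof of the chain rule for convex functions \cite[Lemme~3.3]{Brezis}. The third is a discrete version of the way Poincar\'e inequalities yield finite extinction in total variation and other homogeneous gradient flows \cite{Hauer,Bungert}. Generalized derivatives were also avoided by Makarenkov \cite{Makarenkov}, in a proof of the Lyapunov finite-time stability theorem. None of these results is invoked below.

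Section~\ref{s:prelim} recalls the definitions that we need, and Section~\ref{s:model} describes the kinematics. Section~\ref{s:main} contains the theorem and its proof. Two examples are worked out in Section~\ref{s:examples}, and Section~\ref{s:conclusion} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The standard basis of $\R^3$ is $e_1,e_2,e_3$, a vector of ones is $\one$, and $\otimes$ is the Kronecker product. The function $\sign$ acts on each component, with $\sign(0)=0$.

\section{Preliminaries}\label{s:prelim}

For $p\in\R^3$, let $\hat p$ be the skew-symmetric matrix with $\hat p\,q=p\times q$. The Riemannian distance $d_R(I,R)$ from the identity to $R\in SO(3)$ is the rotation angle of $R$. If this angle is less than $\pi$, then $R=e^{\hat p}$ for a unique $p$ with $\|p\|<\pi$. This $p$ is the \emph{axis-angle vector} of $R$, and $\|p\|=d_R(I,R)$.

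Let $\calG=(\calI,\calE)$ be an undirected graph on $\calI=\{1,\dots,n\}$. The set of neighbors of node $i$ is $N_i$. Sums over $\calE$ count each edge once.

Let $\calD\subset\R^N$ be open, and let $f:\calD\to\R^N$ be measurable and locally bounded. A \emph{Filippov solution} of $\dot x=f(x)$ is a locally absolutely continuous curve in $\calD$ with $\dot x(t)\in\calF[f](x(t))$ for almost every $t$, where
\begin{equation}\label{e:filippov}
\calF[f](x)=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}
\overline{\mathrm{co}}\,f\big(B(x,\delta)\setminus S\big).
\end{equation}
Here $B(x,\delta)$ is the ball of radius $\delta$ about $x$, and $\overline{\mathrm{co}}$ is the closed convex hull. From the theory of such equations we use only existence and continuation \cite[\S7]{Filippov}: a solution starts at every point of $\calD$, and a maximal solution that stays in a compact subset of $\calD$ is defined on $[0,\infty)$.

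\section{Basic model}\label{s:model}

Body $i\in\calI$ has attitude $R_i$, axis-angle vector $x_i$, and body-frame angular velocity $\omega_i$, which is the input. As in \cite{Wei}, the kinematics are $\dot x_i=L_{x_i}\omega_i$, where $L_0=I$ and, for $\theta=\|p\|\in(0,\pi)$,
\begin{equation}\label{e:L}
\begin{aligned}
L_p&=c(\theta)I+\big(1-c(\theta)\big)\frac{pp^\top}{\theta^2}+\frac{\hat p}{2},\\
c(\theta)&=\frac{\sinc\theta}{\sinc^2(\theta/2)}=\frac\theta2\cot\frac\theta2 .
\end{aligned}
\end{equation}
The function $c$ decreases strictly from $c(0)=1$ to $c(\pi)=0$, because $c'(\theta)=(\sin\theta-\theta)/(4\sin^2(\theta/2))$.

We stack the $x_i$ and the $\omega_i$ into $x,\omega\in\R^{3n}$, and let $L_x$ be block diagonal with blocks $L_{x_i}$. Then $\dot x=L_x\omega$ on
\[
\calD=\{x\in\R^{3n}:\|x_i\|<\pi\text{ for all }i\in\calI\}.
\]
Since $\hat p$ is skew-symmetric and $p^\top\hat p=0$, formula \eqref{e:L} gives
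\begin{equation}\label{e:facts}
x^\top L_x=x^\top,\qquad
w^\top L_xw\geq c\big(\max_i\|x_i\|\big)\,\|w\|^2
\end{equation}
for all $x\in\calD$ and $w\in\R^{3n}$. In particular, the continuous matrix function $L_x$ is invertible on $\calD$.

A solution \emph{synchronizes in finite time} if, from some time on, all the $R_i(t)$ equal one constant rotation.

\section{Controller analysis: absolute rotation case}\label{s:main}

The protocol of \cite{Wei} is $\omega=u(x)$, where
\begin{equation}\label{e:protocol}
u_i(x)=\sum_{j\in N_i}\sign(x_j-x_i).
\end{equation}
We study the Filippov solutions in $\calD$ of the closed loop
\begin{equation}\label{e:loop}
\dot x=f(x):=L_x\,u(x).
\end{equation}
Disagreement is measured by
\[
V(x)=\sum_{\{i,j\}\in\calE}\|x_i-x_j\|_1 .
\]
The next lemma is all that we need to know about \eqref{e:protocol}.

\begin{lemma}\label{l:key}
If $x\in\calD$ and $L_x\omega\in\calF[f](x)$, then
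\begin{equation}\label{e:key}
\omega^\top(x-y)\leq V(y)-V(x)\quad\text{for all }y\in\R^{3n}.
\end{equation}
\end{lemma}

\begin{proof}
Real numbers satisfy $\sign(a)(b-a)\leq|b|-|a|$. Apply this to the components of $a=z_i-z_j$ and $b=y_i-y_j$, and sum over the edges. For all $y,z\in\R^{3n}$ this gives
\[
u(z)^\top(z-y)\leq V(y)-V(z).
\]
Fix $x$, $y$ and $\varepsilon>0$. Since $u$ is bounded and $L$ and $V$ are continuous, it follows that for all $z$ near $x$ the vector $f(z)=L_zu(z)$ lies in the closed convex set
\[
\big\{\nu:(L_x^{-1}\nu)^\top(x-y)\leq V(y)-V(x)+\varepsilon\big\}.
\]
By \eqref{e:filippov}, this set contains $\calF[f](x)$. Let $\varepsilon\to0$.
\end{proof}

We can now prove \cite[Theorem~7]{Wei}, together with a bound on the settling time.

\begin{theorem}\label{t:main}
Let the undirected graph $\calG$ be connected, and suppose that
\[
\rho:=\Big(\sum_{i=1}^n d_R^2\big(I,R_i(0)\big)\Big)^{1/2}<\pi .
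\]
Then every maximal Filippov solution of \eqref{e:loop} is defined on $[0,\infty)$ and synchronizes in finite time. More precisely, for each such solution there is $\bar R\in SO(3)$ with $R_i(t)=\bar R$ for all $i\in\calI$ and all
\[
t\geq T:=\rho\sqrt{n/c(\rho)} .
\]
\end{theorem}

\begin{proof}
Put $v(t)=V(x(t))$ and $\omega(t)=L_{x(t)}^{-1}\dot x(t)$. As $V$ is Lipschitz, $v$ is locally absolutely continuous. So at almost every $t>0$ both $\dot x$ and $\dot v$ exist and \eqref{e:key} holds. At such times we make three choices of $y$.

\emph{1) Take $y=0$.} By \eqref{e:facts} and \eqref{e:key}, $x^\top\dot x=x^\top\omega\leq-v$. Since $\|x(0)\|=\rho$, integration gives
\begin{equation}\label{e:one}
\|x(t)\|^2+2\int_0^t v(s)\,ds\leq\rho^2 .
\end{equation}
Hence the solution stays in the compact ball $\{\|x\|\leq\rho\}\subset\calD$ and is defined on $[0,\infty)$.

\emph{2) Take $y=x(t-h)$.} Dividing \eqref{e:key} by $h$ and letting $h\downarrow0$ gives $\omega^\top\dot x\leq-\dot v$. By \eqref{e:facts},
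\begin{equation}\label{e:two}
\dot v\leq-c(\rho)\|\omega\|^2 .
\end{equation}

\emph{3) Take $y=\one\otimes x_1(t)$.} Then $V(y)=0$. The triangle inequality along a path from $i$ to $1$ gives $\|x_i-x_1\|\leq v$ for every $i$. By \eqref{e:key},
\begin{equation}\label{e:three}
v\leq\|\omega\|\,\|x-y\|\leq\sqrt n\,\|\omega\|\,v .
\end{equation}

Suppose now that $v(\tau)>0$. By \eqref{e:two}, $v$ is nonincreasing, so it is positive on $[0,\tau]$. Almost everywhere on this interval, \eqref{e:three} gives $\|\omega\|^2\geq1/n$, and \eqref{e:two} gives $\dot v\leq-c(\rho)/n$. Thus $v(s)\geq c(\rho)(\tau-s)/n$ on $[0,\tau]$, and \eqref{e:one} yields $c(\rho)\tau^2/n\leq\rho^2$, that is, $\tau\leq T$.

Therefore $v=0$ on $(T,\infty)$, and all the $x_i$ agree there. By \eqref{e:two}, $\omega=0$ almost everywhere on $(T,\infty)$, so $x$ is constant on $[T,\infty)$.
\end{proof}

\begin{remark}\label{r:half}
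The theorem also holds with $T/2$ in place of $T$. In the third choice, replace $x_1$ by the center $q$ of the smallest axis-parallel box containing $x_1,\dots,x_n$. By connectivity, the three side lengths of this box sum to at most $v$. Hence $\|x_i-q\|\leq v/2$, and $\|\omega\|^2\geq4/n$ when $v>0$. The rest of the proof is unchanged.
\end{remark}

\section{Examples}\label{s:examples}

The proof above does not depend on this section. Our first example tests the settling-time bound. Let $n$ be even, let $\calG$ be the path $1,2,\dots,n$, and let $0<\rho<\pi$. Put $\sigma_i=1$ for $i\leq n/2$ and $\sigma_i=-1$ otherwise, and consider
\[
x_i(t)=\sigma_i\Big(\frac{\rho}{\sqrt n}-\frac{2t}{n}\Big)e_1,
\qquad 0\leq t\leq t^*:=\frac{\rho\sqrt n}{2},
\]
continued by zero after $t^*$. On a path the edge differences can be perturbed independently. So in \eqref{e:filippov} the signs of their vanishing components may be given arbitrary values in $[-1,1]$. For $t<t^*$ we may therefore replace $\sign(x_k-x_{k+1})$ by
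\[
s_k=\tfrac2n\min(k,n-k)\,e_1 .
\]
With $s_0=s_n=0$, this gives $\omega_i=s_{i-1}-s_i=-2\sigma_ie_1/n$. Since $L_{x_i}e_1=e_1$, the curve is a Filippov solution. It has $\|x(0)\|=\rho$ and first reaches consensus at $t^*=\sqrt{c(\rho)}\;T/2$. Thus the order $\sqrt n$ cannot be improved in a bound valid for all connected graphs, and the bound of Remark~\ref{r:half} is asymptotically exact as $\rho\to0$.

The second example shows why the Euclidean disagreement cannot take the place of $V$. Consider two adjacent bodies with
\[
x_1(0)=2e_3+\varepsilon d,\qquad x_2(0)=2e_3-\varepsilon d,
\]
where $d=(10,1,1)^\top$. For small $\varepsilon>0$ we have $\rho^2=8+204\varepsilon^2<\pi^2$, so Theorem~\ref{t:main} applies. Near this state $u_1=-\one$ and $u_2=\one$. By \eqref{e:L}, $L_{2e_3}\one=(\cot1-1,\ \cot1+1,\ 1)^\top$. Hence, at $t=0$,
\begin{align*}
\frac{d}{dt}\,\frac12\|x_1-x_2\|^2
&=-2\varepsilon\,d^\top(L_{x_1}+L_{x_2})\one\\
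&=4\varepsilon\,(8-11\cot1)+o(\varepsilon).
\end{align*}
This is positive for small $\varepsilon$, because $\cot1<0.65$.

\section{Conclusion}\label{s:conclusion}

Three substitutions in the inequality \eqref{e:key} prove that the signum protocol synchronizes attitudes in finite time, on every connected undirected graph and for every initial state with $\sum_i d_R^2(I,R_i(0))<\pi^2$. The resulting settling-time bound is the same for all such graphs on $n$ nodes. The condition on the initial state is that of \cite{Wei}. It serves only to keep the rotation angles bounded away from $\pi$, and trajectories that reach this angle are not treated here.

\end{document}
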